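\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}

\title{A Short Analysis of the Pessimistic-Optimistic Algorithm for\\ Stochastic Linear Bandits with General Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Liu, Li, Shi and Ying on stochastic linear bandits with $K$ general constraints. The theorem states that their pessimistic-optimistic algorithm has regret $\tilde{\mathcal O}((K^{0.75}/\delta+d)\sqrt\tau)$ in every round $\tau$, and no constraint violation after a round that does not depend on the horizon. Here $d$ is the feature dimension and $\delta$ is Slater's constant. The original proof bounds an exponential moment of the dual variables. We instead track their squared distance to a ball, so that each of the two bounds follows by expanding a square and summing. The algorithm, its parameters and the assumptions are unchanged, and every constant is matched or improved. In particular, the number of rounds that guarantees zero violation drops from $\tilde{\mathcal O}(K^4/\delta^2+K^3/\delta^4)$ to $289K^{2.5}/\delta^2$.
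\end{abstract}

\section{Introduction}

Constrained linear bandits model a learner who must discover which actions pay well while keeping several running costs under control. In round $t\in[T]$, a context $c(t)$ is drawn from a countable set $\mathcal C$. The learner sees this context and a random cost vector $\bW(t,j)\in\mathbb R^K$ for each action $j\in[J]$. It then picks an action $A(t)$, pays $\bW(t)=\bW(t,A(t))$, and earns
\[
R(t)=r(c(t),A(t))+\eta(t),\qquad r(c,j)=\langle\theta_*,\phi(c,j)\rangle .
\]
The features $\phi(c,j)\in\mathbb R^d$ are known, $\theta_*$ is unknown, and $\eta(t)$ is noise. The costs need not have any parametric form. The problem is
\begin{equation}\label{eq:problem}
\max\ \E\Big[\sum_{t=1}^T R(t)\Big]\quad\text{subject to}\quad
\E\Big[\sum_{t=1}^{\tau}W^{(k)}(t)\Big]\le0\quad\text{for all }\tau\in[T],\ k\in[K].
\end{equation}

Liu, Li, Shi and Ying \cite{LLSY} proposed an algorithm for \eqref{eq:problem} that combines LinUCB with a vector $\bQ(t)$ of dual variables, or virtual queues. Their main result \cite[Theorem 1]{LLSY} bounds its regret in every round. It also shows that the constraints hold from some round on, and that this round depends only on $K$ and Slater's constant $\delta$.

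\subsection*{Main Contributions}

We prove that theorem, including its explicit constants, by an elementary second-moment argument. The only result we quote is the standard confidence ellipsoid for unconstrained linear bandits \cite{APS}.

The hard part of the theorem is a bound on $\E\|\bQ(t)\|$. In \cite{LLSY}, the drift of $\|\bQ\|^2$ is converted into a negative drift for $\|\bQ\|$. An exponential-moment lemma with a time-varying threshold is then proved by induction, applied after an initial phase, and converted back into a bound on the mean. This shows that the expected queue norm exceeds a threshold of order $\sqrt t$ by at most a constant.

Such precision is not needed. The algorithm builds up a safety margin of order $K^{0.75}\sqrt t$, so it can afford an excess of order $\sqrt{Kt}$. That weaker estimate takes a few lines: the squared distance from $\bQ(t)$ to a suitable ball grows by at most $8K$ per round in expectation (Lemma~\ref{lem:queue}).

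Two further choices shorten the proof. First, a single comparison with a stationary policy supplies the drift estimates for both regret and violation (Lemma~\ref{lem:drift}), so no tightened linear programs are needed. Second, we let the ball grow during the early rounds, so the queue bound needs no separate initial phase. The second choice also improves the time to zero violation from order $\delta^{-4}$ to order $\delta^{-2}$. In total, three short lemmas replace Lemmas 2--12 of \cite{LLSY}.

\subsection*{Related Work}

The closest work is \cite{LLSY}, which contains the only earlier proof of the theorem that we know of. We keep three of its ingredients: the quadratic drift-plus-penalty argument for regret (see also \cite{Neely10}), the mixture of an optimal policy with a Slater policy, and the bound on cumulative cost by queue length. Lemma~\ref{lem:ucb} is the usual LinUCB analysis from \cite{APS}. Exponential-moment drift lemmas go back to Hajek \cite{Hajek}. Multi-step and time-varying drift lemmas are used for online convex optimization with stochastic constraints in \cite{YNW,KimLee}.

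Several analyses of related algorithms avoid such lemmas. Neely \cite{Neely14} bounds the second moment of the queues with a Lagrange multiplier, in a setting where rewards are observed before acting. Zhou and Ji \cite{ZhouJi} use convex duality for bandits with a truncated dual variable, and compare this method with that of \cite{LLSY}. Sarkar and Sinha \cite{SarkarSinha} derive regret and violation bounds for an algorithm based on regression oracles from one inequality. In both bandit analyses the reward estimation error enters the violation estimate. Here that error depends on $d$ and $T$, whereas the violation bound to be proved depends on neither. Yu, Lee and Lee \cite{YLL} dispense with Slater's condition in online convex optimization by changing the dual update, and obtain $O(\sqrt T\log T)$ violation.

Bounding the squared distance to a convex set by expanding around the current projection is the argument of Blackwell's approachability theorem \cite{Blackwell}. Its relation to MaxWeight scheduling is described in \cite{WaltonXu}. For deterministic subgradient methods, boundedness of the dual iterates under Slater's condition is shown in \cite{NedicOzdaglar}. Our contribution is to apply Blackwell's argument to a growing ball in the dual space, and to show that this gives the full theorem.

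\medskip
\noindent{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The all-ones vector is $\one$. Vector inequalities and the positive part $(\cdot)^+$ are coordinatewise, and a superscript $(k)$ selects a coordinate.

\section{The Pessimistic-Optimistic Algorithm}

We recall the algorithm of \cite{LLSY}. It overestimates rewards, inflates each cost by $\epsilon_t$, and prices the costs at $\bQ(t)/V_t$. Its parameters are
\[
V_t=\delta K^{0.25}\sqrt{\frac{2t}{3}},\qquad
\epsilon_t=K^{0.75}\sqrt{\frac6t},\qquad
\sqrt{\beta_t}=m+\sqrt{2\log T+d\log(1+t/d)},
\]
with $m$ and $\delta$ as in the assumptions below. Our $\beta_t$ is the quantity $\beta_t(T^{-1})$ of \cite[Theorem 1]{LLSY}.

\medskip\hrule\medskip
\noindent{\bf The Pessimistic-Optimistic Algorithm \cite{LLSY}}
\medskip\hrule\medskip
\noindent Start from $\bQ(1)=0$, $\Sigma_0=\mathbf I$ and $\hat\theta_0=0$. In round $t=1,\dots,T$:
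\begin{itemize}[leftmargin=*]
\item {\bf LinUCB:} With $\mathcal B_t=\{\theta:\|\theta-\hat\theta_{t-1}\|_{\Sigma_{t-1}}\le\sqrt{\beta_{t-1}}\}$, put
\[
\hat r(t,j)=\min\Big\{1,\ \max_{\theta\in\mathcal B_t}\langle\theta,\phi(c(t),j)\rangle\Big\}.
\]
\item {\bf MaxValue:} Play any $A(t)\in\argmax_j\{\hat r(t,j)-\langle\bQ(t),\bW(t,j)\rangle/V_t\}$.
\item {\bf Dual Update:} Put $\bQ(t+1)=(\bQ(t)+\bW(t)+\epsilon_t\one)^+$.
\item {\bf Confidence Set Update:} With $\phi(t)=\phi(c(t),A(t))$, put
\[
\Sigma_t=\Sigma_{t-1}+\phi(t)\phi(t)^\top,\qquad
\hat\theta_t=\Sigma_t^{-1}\sum_{s=1}^t\phi(s)R(s).
\]
\end{itemize}
\hrule\medskip

We abbreviate $\hat r(t)=\hat r(t,A(t))$. Let $\mathcal F_t$ be generated by $\{c(s),A(s),R(s),\bW(s)\}_{s\le t}$, and let $\E_t=\E[\,\cdot\mid\mathcal F_{t-1}]$. Both $\bQ(t)$ and $\mathcal B_t$ are determined by $\mathcal F_{t-1}$.

\section{Main Results: Regret and Constraint Violation Bounds}

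\subsection{Baselines and Assumptions}

Let $p_c$ be the probability of context $c$, and let $\bw(c,j)$ be the mean cost vector of action $j$ in that context. A \emph{stationary policy} $\bx$ assigns a probability vector $(x_{c,j})_{j\in[J]}$ to each context. Its mean reward and mean cost are
\[
\bar r(\bx)=\sum_{c,j}p_c\,x_{c,j}\,r(c,j),\qquad
\bar\bw(\bx)=\sum_{c,j}p_c\,x_{c,j}\,\bw(c,j).
\]
The regret baseline is $r^*=\bar r(\bx^*)$, where $\bx^*$ maximizes $\bar r(\bx)$ subject to $\bar\bw(\bx)\le0$. We use Assumptions 1--3 of \cite{LLSY}, with the conditioning written out.

\begin{assumption}\label{as:reward}
Contexts are i.i.d., $\|\theta_*\|\le m$, and for all $c,j$ we have $\|\phi(c,j)\|\le1$ and $r(c,j)\in[0,1]$. Given $\mathcal F_{t-1}$ and the played pair $(c(t),A(t))$, the noise $\eta(t)$ is centered and $1$-sub-Gaussian.
\end{assumption}

\begin{assumption}\label{as:cost}
Cost vectors lie in $[-1,1]^K$ and are sampled afresh in each round: the context and costs of round $t$ are independent of $\mathcal F_{t-1}$, and $\E[\bW(t,j)\mid c(t)=c]=\bw(c,j)$.
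\end{assumption}

\begin{assumption}[Slater's condition]\label{as:slater}
For some $\delta\in(0,1]$, a stationary policy $\bx^\circ$ satisfies $\bar\bw(\bx^\circ)\le-\delta\one$.
\end{assumption}

\subsection{Regret and Constraint Violation Bounds}

The regret and the constraint violation in round $\tau$ are
\[
\mathcal R(\tau)=\tau r^*-\E\Big[\sum_{t=1}^\tau R(t)\Big],\qquad
\mathcal V(\tau)=\sum_{k=1}^K\Big(\E\Big[\sum_{t=1}^\tau W^{(k)}(t)\Big]\Big)^+ .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:reward}--\ref{as:slater} hold. For every $\tau\in[T]$, the pessimistic-optimistic algorithm satisfies
\begin{align*}
\mathcal R(\tau)&\le\frac{54K^3}{\delta^3}+\frac{4\sqrt6K^{0.75}\sqrt\tau}{\delta}+1+\sqrt{8d\tau\beta_\tau\log(1+\tau/d)},\\
\mathcal V(\tau)&\le K^{1.5}\Big(\frac{17K^{1.5}}{\delta}-K^{0.25}\sqrt\tau\Big)^+ .
\end{align*}
In particular, $\mathcal V(\tau)=0$ whenever $\tau\ge289K^{2.5}/\delta^2$.
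\end{theorem}

\noindent{\bf Comparison with the original statement.} The regret bound of \cite[Theorem 1]{LLSY} is the one above with $60$ in place of $54$ and $2$ in place of the additive $1$. Its violation bound is
\[
K^{1.5}\Big(\frac{48K^2}{\delta}\log\frac{16}{\delta}+\frac{24K^{1.5}}{\delta^2}+\frac{30K^{1.5}}{\delta}+8K-\sqrt\tau\Big)^+ .
\]
This is at least our bound, because $30\ge17$, $K^{0.25}\ge1$, and the remaining terms are positive. So Theorem~\ref{thm:main} implies the original theorem for all values of the parameters.

\section{Proof of Theorem \ref{thm:main}}

The idea is as follows. Once $\|\bQ(t)\|\ge V_t/\delta$, the Slater policy saves more in priced cost than any action can gain in reward. The expected cost of the chosen action therefore does not push $\bQ(t)$ outward. The distance to the ball of that radius then grows no faster than a random walk, and the accumulated inflation $\sum_{s\le t}\epsilon_s$ eventually exceeds the radius and this distance combined.

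Put $a=\sqrt6K^{0.75}$, so that $\epsilon_t=a/\sqrt t$ and $V_t\epsilon_t=2K\delta$. The Slater policy can offset an inflation of at most $\delta$, so we split
\[
\epsilon_t=e_t+u_t,\qquad e_t=\min\{\epsilon_t,\delta\},\qquad u_t=(\epsilon_t-\delta)^+ .
\]
With $\bZ(t)=\bW(t)+e_t\one$, we have
\begin{equation}\label{eq:update}
\bQ(t+1)=(\bQ(t)+\bZ(t)+u_t\one)^+,\qquad\|\bZ(t)\|^2\le4K .
\end{equation}
Comparing sums with integrals gives
\begin{equation}\label{eq:sums}
2a(\sqrt t-1)\le\sum_{s=1}^t\epsilon_s\le2a\sqrt t=2t\epsilon_t,\qquad
\sum_{s\ge1}u_s\le\int_0^{a^2/\delta^2}\Big(\frac a{\sqrt s}-\delta\Big)ds=\frac{a^2}{\delta}.
\end{equation}

Fix $\tau\in[T]$. Let $N$ be the largest $n\in\{0,\dots,\tau\}$ such that $\theta_*\in\mathcal B_t$ for all $t\in[n]$. The event $\{t\le N\}$ belongs to $\mathcal F_{t-1}$. Hence, for any integrable variables $\xi(t)$,
\begin{equation}\label{eq:tower}
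\E\sum_{t=1}^N\E_t\,\xi(t)=\E\sum_{t=1}^N\xi(t).
\end{equation}

Both bounds use the next two lemmas, which are proved in Appendices \ref{app:ucb} and \ref{app:drift}. The first is standard and does not involve the constraints.

\begin{lemma}\label{lem:ucb}
We have $\mathbb P(N<\tau)\le1/T$. For $t\le N$ and all $j$, we have $r(c(t),j)\le\hat r(t,j)\le1$. Moreover,
\[
\sum_{t=1}^N\big(\hat r(t)-r(c(t),A(t))\big)\le\sqrt{8d\tau\beta_\tau\log(1+\tau/d)} .
\]
\end{lemma}

\begin{lemma}\label{lem:drift}
On the event $\{t\le N\}$,
\begin{align}
\E_t\langle\bQ(t),\bZ(t)\rangle&\le2K+V_t\big(\E_t\hat r(t)-r^*\big),\label{eq:drift-r}\\
\E_t\langle\bQ(t),\bZ(t)\rangle&\le2K\qquad\text{if }\|\bQ(t)\|\ge V_t/\delta.\label{eq:drift-v}
\end{align}
\end{lemma}

\subsection{Regret Bound}

Let $L(t)=\frac12\|\bQ(t)\|^2$. Since $\|v^+\|^2=\langle v^+,v\rangle$ for every vector $v$, \eqref{eq:update} gives
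\[
2L(t+1)=\langle\bQ(t+1),\bQ(t)+\bZ(t)+u_t\one\rangle
\le L(t+1)+\tfrac12\|\bQ(t)+\bZ(t)\|^2+u_t\|\bQ(t+1)\|_1 .
\]
Expanding the square,
\begin{equation}\label{eq:square}
L(t+1)-L(t)\le\langle\bQ(t),\bZ(t)\rangle+2K+u_t\|\bQ(t+1)\|_1 .
\end{equation}
The last term vanishes unless $\epsilon_t>\delta$. In that case, since each coordinate of $\bQ$ grows by at most $1+\epsilon_s$ in round $s$,
\[
\|\bQ(t+1)\|_1\le K(t+2t\epsilon_t)\le\frac{3Kt\epsilon_t}{\delta}=\frac{3a^2}{2\delta^2}V_t .
\]
Apply $\E_t$ to \eqref{eq:square}, insert \eqref{eq:drift-r}, and divide by $V_t$. As $4K/V_t=2\epsilon_t/\delta$, on $\{t\le N\}$ we get
\[
r^*-\E_t\hat r(t)\le\E_t\frac{L(t)-L(t+1)}{V_t}+\frac{2\epsilon_t}{\delta}+\frac{3a^2}{2\delta^2}u_t .
\]
Because $V_t$ increases, $L\ge0$ and $L(1)=0$,
\[
\sum_{t=1}^N\frac{L(t)-L(t+1)}{V_t}\le\sum_{t=1}^N\Big(\frac{L(t)}{V_t}-\frac{L(t+1)}{V_{t+1}}\Big)\le0 .
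\]
Summing over $t\le N$ and using \eqref{eq:sums} and \eqref{eq:tower} therefore yields
\begin{equation}\label{eq:optimistic}
\E\sum_{t=1}^N\big(r^*-\hat r(t)\big)\le\frac{4a\sqrt\tau}{\delta}+\frac{3a^4}{2\delta^3}
=\frac{4\sqrt6K^{0.75}\sqrt\tau}{\delta}+\frac{54K^3}{\delta^3}.
\end{equation}
Finally, the noise is centered and mean rewards lie in $[0,1]$, so
\[
\mathcal R(\tau)\le\E\sum_{t=1}^N\big(r^*-\hat r(t)\big)+\E\sum_{t=1}^N\big(\hat r(t)-r(c(t),A(t))\big)+\tau\,\mathbb P(N<\tau).
\]
The regret bound follows from \eqref{eq:optimistic} and Lemma~\ref{lem:ucb}.

\subsection{Constraint Violation Bound}

The following lemma replaces the exponential-moment analysis. It is proved in Appendix~\ref{app:queue}.

\begin{lemma}\label{lem:queue}
We have $\displaystyle\E\|\bQ(N+1)\|\le\frac{V_\tau}{\delta}+\frac{6K^2}{\delta}+\sqrt{8K\tau}$.
\end{lemma}

Fix $k\in[K]$. The dual update gives $W^{(k)}(t)+\epsilon_t\le Q^{(k)}(t+1)-Q^{(k)}(t)$. Use this for $t\le N$, and use $W^{(k)}(t)\le1$ and \eqref{eq:sums} for the remaining rounds:
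\[
\sum_{t=1}^\tau\big(W^{(k)}(t)+\epsilon_t\big)\le\|\bQ(N+1)\|+(\tau+2a\sqrt\tau)\,\mathbb I(N<\tau).
\]
The last term has expectation at most $1+2a$ by Lemma~\ref{lem:ucb}. Lemma~\ref{lem:queue} and the lower bound in \eqref{eq:sums} now give
\begin{align*}
\E\sum_{t=1}^\tau W^{(k)}(t)
&\le\frac{6K^2}{\delta}+1+4a-\Big(2\sqrt6K^{0.75}-\sqrt{2/3}\,K^{0.25}-\sqrt{8K}\Big)\sqrt\tau\\
&\le\frac{17K^2}{\delta}-K^{0.75}\sqrt\tau .
\end{align*}
The second line uses $K\ge1\ge\delta$, $1+4\sqrt6<11$ and $2\sqrt6-\sqrt{2/3}-\sqrt8>1$. Taking positive parts and summing over $k$ proves the violation bound, and with it Theorem~\ref{thm:main}.\qed

\section{Conclusions and Extensions}

Second moments suffice for the regret and violation guarantees of the pessimistic-optimistic algorithm, and they show that zero violation is reached earlier than the original bound indicates. The linear reward model enters only through Lemma~\ref{lem:ucb} and the measurability of $\{t\le N\}$. The proof therefore applies to any optimistic estimator with these properties, with its own cumulative error in place of the last term of the regret bound. We have not treated the two supplementary results of \cite{LLSY}, namely the sample-path tail bound (Corollary 1 there) and the variant in which linear costs are observed after acting (Theorem 2 there).

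\appendix

\section{Proof of Lemma \ref{lem:ucb}}\label{app:ucb}

We use \cite[Theorem 2]{APS} in the following form. Let $(\mathcal G_t)$ be a filtration such that $\phi(t)$ is $\mathcal G_{t-1}$-measurable, and $\eta(t)$ is $\mathcal G_t$-measurable and $1$-sub-Gaussian given $\mathcal G_{t-1}$. Let $R(t)=\langle\theta_*,\phi(t)\rangle+\eta(t)$ with $\|\theta_*\|\le m$, and define $\Sigma_t$ and $\hat\theta_t$ as in the algorithm. Then, for $p\in(0,1]$, with probability at least $1-p$,
\[
\|\hat\theta_t-\theta_*\|_{\Sigma_t}\le m+\sqrt{2\log(1/p)+\log\det\Sigma_t}\qquad\text{for all }t\ge0 .
\]

Take $\mathcal G_{t-1}=\sigma(\mathcal F_{t-1},c(t),A(t))$ and $p=1/T$. Since $\det\Sigma_t\le(\operatorname{tr}\Sigma_t/d)^d\le(1+t/d)^d$, we obtain $\mathbb P(N<\tau)\le1/T$.

Let $s(t)=\|\phi(t)\|^2_{\Sigma_{t-1}^{-1}}\in[0,1]$. For $t\le N$ we have $\theta_*\in\mathcal B_t$. As $r\le1$, this gives $r(c(t),j)\le\hat r(t,j)\le1$. By Cauchy--Schwarz it also gives $\hat r(t)-r(c(t),A(t))\le2\sqrt{\beta_\tau s(t)}$. Now $s\le2\log(1+s)$ on $[0,1]$, and $\det\Sigma_t=(1+s(t))\det\Sigma_{t-1}$. Hence
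\[
\sum_{t=1}^\tau s(t)\le2\log\det\Sigma_\tau\le2d\log(1+\tau/d).
\]
By Cauchy--Schwarz again, $\sum_{t=1}^N2\sqrt{\beta_\tau s(t)}\le\sqrt{8d\tau\beta_\tau\log(1+\tau/d)}$.\qed

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

Work on $\{t\le N\}$, and let $\bx$ be a stationary policy. A maximum is at least an average, and $\hat r(t,j)\ge r(c(t),j)$. So the choice of $A(t)$ gives
\[
V_t\hat r(t)-\langle\bQ(t),\bW(t)\rangle\ge\sum_jx_{c(t),j}\Big(V_t\,r(c(t),j)-\langle\bQ(t),\bW(t,j)\rangle\Big).
\]
By Assumption~\ref{as:cost}, applying $\E_t$ turns the right side into $V_t\bar r(\bx)-\langle\bQ(t),\bar\bw(\bx)\rangle$. Choose $\bx=(1-\alpha)\bx^*+\alpha\bx^\circ$ with $\alpha\in[0,1]$. Then $\bar r(\bx)\ge(1-\alpha)r^*$ and $\bar\bw(\bx)\le-\alpha\delta\one$. Since $\bQ(t)\ge0$, it follows that
\[
\E_t\langle\bQ(t),\bZ(t)\rangle\le V_t\big(\E_t\hat r(t)-(1-\alpha)r^*\big)-(\alpha\delta-e_t)\|\bQ(t)\|_1 .
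\]
For \eqref{eq:drift-r}, take $\alpha=e_t/\delta$ and note that $V_t\alpha r^*\le V_t\epsilon_t/\delta=2K$. For \eqref{eq:drift-v}, take $\alpha=1$. As $\hat r(t)\le1$, $e_t\le\delta$ and $\|\bQ(t)\|_1\ge\|\bQ(t)\|\ge V_t/\delta$, the right side is at most $V_t-(\delta-e_t)V_t/\delta=V_te_t/\delta\le2K$.\qed

\section{Proof of Lemma \ref{lem:queue}}\label{app:queue}

Define
\[
\rho_t=\frac{V_\tau}{\delta}+\sqrt K\sum_{s<t}u_s,\qquad
D(t)=\big(\|\bQ(t)\|-\rho_t\big)^+,\qquad
\bY(t)=\frac{D(t)}{\|\bQ(t)\|}\,\bQ(t),
\]
with $\bY(t)=0$ if $\bQ(t)=0$. Thus $D(t)=\|\bY(t)\|$ is the distance from $\bQ(t)$ to the ball of radius $\rho_t$ about the origin, and $\|\bQ(t)-\bY(t)\|\le\rho_t$. By \eqref{eq:update} and the triangle inequality,
\[
\|\bQ(t+1)\|\le\|\bY(t)+\bZ(t)\|+\rho_t+\sqrt Ku_t=\|\bY(t)+\bZ(t)\|+\rho_{t+1}.
\]
Therefore
\[
D(t+1)^2\le\|\bY(t)+\bZ(t)\|^2\le D(t)^2+2\langle\bY(t),\bZ(t)\rangle+4K .
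\]
The vector $\bY(t)$ is $\bQ(t)$ times an $\mathcal F_{t-1}$-measurable factor in $[0,1]$. For $t\le\tau$, this factor vanishes unless $\|\bQ(t)\|>\rho_t\ge V_t/\delta$. So on $\{t\le N\}$, \eqref{eq:drift-v} gives $\E_t\langle\bY(t),\bZ(t)\rangle\le2K$, and hence
\[
\E_t\big[D(t+1)^2-D(t)^2\big]\le8K .
\]
Since $D(1)=0$, \eqref{eq:tower} yields $\E[D(N+1)^2]\le8K\tau$. By Jensen's inequality, \eqref{eq:sums} and $\sqrt Ka^2=6K^2$,
\[
\E\|\bQ(N+1)\|\le\rho_{\tau+1}+\E D(N+1)\le\frac{V_\tau}{\delta}+\frac{6K^2}{\delta}+\sqrt{8K\tau},
\]
as claimed.\qed

\end{document}
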